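\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}

\title{The Price of Overreaction: Threshold Effort and Adaptive Standards for Regulating Disinformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social media platform chooses how hard to work against disinformation, while society pays for the harm.
Khan and Wright model its regulation by a minimum-effort standard that decays over time and is reset after each harmful event.
For one-step decay and a fixed reset level, they prove that the platform follows a threshold strategy, and that the threshold is socially optimal only if the reset overreacts.
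We extend their theorem to every downward Markov drift and every bounded random reset, and we obtain the threshold from an explicit equation with a unique root.
Placing the threshold at the social optimum turns out to cost up to twice the first best.
We then optimize over all reset rules, including those that depend on history, for a regulator who knows the convex cost and harm functions, can commit and randomize, and starts from a zero standard.
For every drift and discount factor, the best possible guarantee is $\mathrm e/(\mathrm e-1)$ times the first best.
If $N$ harmful events are expected within the platform's horizon, a rule with memory has relative loss at most $4/\sqrt N$, and this order is tight in the worst case.
For drifts that satisfy a continuity and a nondegeneracy condition, we find exactly how much overreaction must be available for the loss to vanish as the discount factor $\gamma$ tends to one.
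The amount is positive, but strictly less than a fixed reset needs to reach the optimal threshold.
When that fixed reset is available, the least loss is asymptotic to an explicit constant times $1-\gamma$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Disinformation on social platforms occasionally leads to serious harm. The platform can make such events rarer, but moderation costs it money and engagement, and the damage falls on others. Charging the platform for each event would align incentives. In practice it is hard to attribute an event to a platform, so regulators rely on standards of care.

Khan and Wright~\cite{KW} observed that such a standard does not stay put. It weakens as the authors of disinformation learn to evade it, and it tightens in the backlash that follows harm. They encode this as a Markov decision process in which the standard moves down a grid one step at a time and jumps to a fixed level $e_h$ after harm. Their main theorem says that the platform then exerts the larger of the current standard and a fixed threshold $\hat e$. They deduce that $\hat e$ can be made equal to the socially optimal effort $e^*$, but only by an \emph{overreaction} $e_h>e^*$.

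This leaves the regulator's own problem unsolved. An overreaction is wasteful, so a threshold at $e^*$ need not be good for welfare. A regulator could also treat an isolated event differently from a long run of them. How much overreaction is really needed, and what is the least that it can cost?

We keep the assumptions of~\cite{KW} that effort costs and harm probabilities are smooth and convex and that the platform complies with the standard. Our first result strengthens the threshold theorem itself.

\begin{itemize}
\item \textbf{The threshold (Theorem~\ref{thm:threshold}).} A threshold strategy is uniquely optimal under \emph{any} downward Markov drift and \emph{any} bounded distribution of the backlash. The threshold in~\cite{KW} is a supremum defined through value functions. We obtain it from a monotone scalar equation in the primitives.
\end{itemize}

The equation leads to an accounting identity. When $\hat e=e^*$, the welfare loss equals the \emph{entire} expected damage, so social cost can be twice the first best (Proposition~\ref{prop:double}). We therefore let the regulator commit to any randomized, history-dependent choice of backlash. The regulator knows the primitives, discounts as the platform does, and starts from a zero standard.

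\begin{itemize}
\item \textbf{The optimal guarantee (Theorem~\ref{thm:ratio}).} A suitably chosen threshold gives social cost at most $\mathrm e/(\mathrm e-1)\approx1.582$ times the first best. For no drift and no discount factor can any rule guarantee a smaller factor.
\item \textbf{The value of memory (Theorem~\ref{thm:memory}).} Let $N$ be the discounted number of future harmful events at effort $e^*$. Some rule has relative loss at most $4/\sqrt N$, whatever the drift. The order is tight in the worst case over costs and drifts.
\item \textbf{The necessary overreaction (Theorem~\ref{thm:patient}).} Suppose that the drift is regular (Definition~\ref{def:regular}) and that standards may not exceed a cap $b$. We compute the limit of the optimal loss as $\gamma\to1$. It is zero exactly when $b\ge b^\dagger$, where $b^\dagger$ lies strictly between $e^*$ and the backlash $e_h$ that gives threshold $e^*$. For $b\ge e_h$ the optimal loss is $(\Lambda+o(1))(1-\gamma)$, with $\Lambda$ in closed form. Rules without memory stay bounded away from zero loss.
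\end{itemize}

Section~\ref{sec:related} reviews related work. Section~\ref{sec:model} describes the setting, and Section~\ref{sec:formal} formalizes it and states the results.

\section{Background and Related Work}
\label{sec:related}

\subsection{Regulating Stochastic Harm}
Cohen~\cite{Cohen} compares liability and monitoring as ways of preventing oil spills. Harrington~\cite{Harrington} shows that conditioning enforcement on a firm's record gives leverage when fines are limited, and Blundell, Gowrisankaran and Langer~\cite{BGL} estimate the gains from such escalation. Our model is that of~\cite{KW}, where the only consequence of harm is a stricter standard that then decays. That paper does not optimize welfare over backlash rules, and we know of no later work that does so in its model.

\subsection{Costly Sanctions}
Excess effort is a sanction that nobody collects. In this respect it resembles the nonmonetary sanctions of Shavell~\cite{Shavell} and the money burning of Hartline and Roughgarden~\cite{HR}. The constant $\mathrm e/(\mathrm e-1)$, and the exponential averaging that we use to obtain it, come from the ski-rental analysis of Karlin, Manasse, McGeoch and Owicki~\cite{KMMO}. Our contribution there is the reduction to that calculation and a lower bound that covers all dynamic rules.

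\subsection{Repeated Moral Hazard}
Radner~\cite{Radner} showed that reviewing a long record gives near efficiency when the parties are patient. We use the promised-value method of Spear and Srivastava~\cite{SS} and Abreu, Pearce and Stacchetti~\cite{APS}. The idea of keeping the promise nearly driftless for a patient agent comes from Sannikov~\cite{Sannikov}, and the role of Fisher information in the cost of incentives appears in Sadzik and Stacchetti~\cite{SadzikS}. Convergence rates of orders $\sqrt{1-\gamma}$ and $1-\gamma$ are known in repeated games and agency; see H\"orner and Takahashi~\cite{HT} and Sugaya and Wolitzky~\cite{SW}. We claim no novelty for these exponents in themselves. Those papers do not treat a principal whose only instrument is a decaying effort floor. For that problem we give a bound that is uniform over the primitives, the exact critical sanction, and the exact leading constant.

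\section{Modeling the Regulation of Disinformation}
\label{sec:model}

In each period the platform chooses an effort $e\in[0,e_{\max})$, where $e_{\max}\le\infty$. It pays $c(e)$, and harm occurs with probability $h(e)$. Each harmful event costs society $D$, so the social cost of effort $e$ is
\[
C(e)=c(e)+Dh(e).
\]
Let $e^*$ minimize $C$, and write $C^*=C(e^*)$, $h^*=h(e^*)$ and $x^*=c(e^*)$.

\begin{assump}
\label{as:prim}
The functions $c\ge0$ and $h\in(0,1]$ are twice continuously differentiable, with $c'>0$, $c''>0$, $h'<0$ and $h''\ge0$. Moreover, $c(e)\to\infty$ as $e\to e_{\max}$, and $e^*>0$.
\end{assump}

The growth condition corresponds to the requirement in~\cite{KW} that maximal effort be sufficiently costly.

\subsection{Strict Liability as a Benchmark}
Suppose for a moment that the platform paid a price $p\in\mathbb R$ for each harmful event. Let $m(e)=-c'(e)/h'(e)$, which is strictly increasing and unbounded. The platform would choose $a(p)=m^{-1}(p)$ if $p\ge m(0)$, and $a(p)=0$ otherwise. If it also had to meet a standard $s$, it would choose $s\vee a(p)=\max\{s,a(p)\}$ and bear the cost
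\[
U_s(p)=\min_{e\ge s}\{c(e)+ph(e)\}.
\]
We write $U=U_0$. Thus $e^*=a(D)$ and $C^*=U(D)$.

\subsection{Negligence With a Decaying Standard}
Our regulator cannot charge a price. Audits enforce the standard but reveal nothing about effort above it. Between harmful events the standard erodes outside the regulator's control. A harmful event exposes what the standard missed, and gives the regulator the occasion to write a new one. The prospect of that new standard acts on the platform as an implicit price.

\section{Formal Model}
\label{sec:formal}

In period $t=0,1,\dots$ the standard is $s_t$, the effort is $e_t$, and $H_t\in\{0,1\}$ indicates harm. The initial standard is $s_0=0$.

\begin{assump}
\label{as:comply}
The platform chooses $e_t\ge s_t$ to minimize its expected cost, discounted by $\gamma\in(0,1)$.
\end{assump}

\begin{assump}
\label{as:drift}
If $H_t=0$, then $s_{t+1}$ is drawn from $K(s_t,\cdot)$, where $K$ is a Markov kernel with $K(s,[0,s])=1$ for all $s$.
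\end{assump}

We call the drift \emph{instantaneous} if $K(s,\{0\})=1$ for all $s$.

\begin{definition}
A \emph{rule with cap} $b<e_{\max}$ chooses $s_{t+1}\in[0,b]$ whenever $H_t=1$. The choice may depend on the public history, which consists of the standards, the harm indicators and the outcomes of any public lotteries that the rule holds between periods. A \emph{rule} is a rule with some cap. It is \emph{memoryless} if it always draws $s_{t+1}$ afresh from one distribution $\mu$.
\end{definition}

The regulator commits to a rule. Put $\delta=1-\gamma$ and $r=\delta/\gamma$, and write $\av{X_t}=\delta\sum_{t\ge0}\gamma^t\E X_t$ for the discounted average of a process under the platform's best response. The \emph{social cost} of a rule is $\av{C(e_t)}$, its \emph{loss} is $L=\av{C(e_t)}-C^*$, and its \emph{harm rate} is $\bar h=\av{h(e_t)}$.

Let $w_t$ be the platform's least expected cost from period $t$ on, multiplied by $\delta$. Let $w_t^i$ be the expectation of $w_{t+1}$ given the history at $t$ and $H_t=i$.

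\begin{restatable}{lemma}{pricelemma}
\label{lem:price}
Under any rule, the unique optimal effort is $e_t=s_t\vee a(p_t)$, where $p_t=(w_t^1-w_t^0)/r$, and
\begin{equation}
\label{eq:promise}
w_t^i=w_t+r\bigl(w_t-c(e_t)\bigr)+rp_t\bigl(i-h(e_t)\bigr),\qquad i=0,1.
\end{equation}
Conversely, a bounded function of the history that satisfies these relations is the platform's value.
\end{restatable}

\textbf{The appendix contains the proofs of all results.}

\subsection{Optimal Effort Under a Memoryless Rule}

Fix a backlash distribution $\mu$. Let $\sigma_0\sim\mu$ and $\sigma_{t+1}\sim K(\sigma_t,\cdot)$, so that $(\sigma_t)$ is the path of the standard after a backlash if no further harm occurs.

\begin{restatable}{thm}{thresholdthm}
\label{thm:threshold}
For every drift $K$ and every memoryless rule $\mu$, the equation
\begin{equation}
\label{eq:threshold}
p=\E\sum_{t\ge0}\gamma^{t+1}\Bigl[\,\prod_{u<t}\bigl(1-h(\sigma_u)\bigr)\Bigr]\bigl(U_{\sigma_t}(p)-U(p)\bigr)
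\end{equation}
has a unique solution $\hat p\ge0$. The platform's unique optimal policy is $\pi(s)=s\vee\hat e$, with threshold $\hat e=a(\hat p)$. Its value at every standard $s\le\hat e$ is $U(\hat p)$.

Every $\hat p\ge0$ arises from some memoryless rule. If $K$ is weakly continuous, it arises from a deterministic backlash.
\end{restatable}

Theorem~1 of~\cite{KW} is the case in which $\mu$ is a point mass at $e_h$ and $K$ either stays put or moves one step down a grid. Here the standard may fall by arbitrary random amounts, and $K$ need not be monotone. The right side of~\eqref{eq:threshold} is nonincreasing in $p$, so the root can be found by bisection. For example, under instantaneous drift the threshold is $e^*$ exactly when the backlash $e_h>e^*$ satisfies $C(e_h)=C^*+D/\gamma$.

The value $U(\hat p)$ is what the platform would bear under strict liability at price $\hat p$. Here, however, the whole amount is spent on effort, and none of it compensates anyone.

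\begin{restatable}{prop}{doubleprop}
\label{prop:double}
Every rule that keeps effort at or above $e^*$ at all histories has $L\ge D\bar h$. A memoryless rule with threshold $e^*$ has $L=D\bar h$, and hence social cost at most $2C^*$. For every $\gamma$ and $K$, this bound on such rules fails for some $c,h,D$ if $2$ is replaced by a smaller constant.
\end{restatable}

In effect, society pays for harm once in damage and once more in excess effort. To do better, the regulator must accept that effort will sometimes fall below $e^*$.

\subsection{The Optimal Guarantee Under an Arbitrary Rule}

Let $\rho=1/(1-\exp(-1))\approx1.582$.

\begin{restatable}{thm}{ratiothm}
\label{thm:ratio}
\leavevmode
\begin{enumerate}
\item[(a)] For all $c,h,D,\gamma,K$, some memoryless rule has social cost at most $\rho C^*$.
\item[(b)] For all $\gamma$, $K$ and $\epsilon>0$, there are $c,h,D$ for which every rule has social cost at least $(\rho-\epsilon)C^*$.
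\item[(c)] Under instantaneous drift, for every $\epsilon>0$ there are $c,h,D$ for which every memoryless rule has social cost at least $(\rho-\epsilon)C^*$ at every $\gamma$.
\end{enumerate}
\end{restatable}

In the instances of part~(b), harm is so rare that there is almost no record to remember. The relevant measure of patience is therefore
\[
N=\frac{\gamma h^*}{1-\gamma},
\]
the discounted number of future harmful events at effort $e^*$. By part~(c), a large $N$ does not improve the guarantee of memoryless rules. It does help rules with memory.

\begin{restatable}{thm}{memorythm}
\label{thm:memory}
\leavevmode
\begin{enumerate}
\item[(a)] For all $c,h,D,\gamma,K$, some rule has $L\le Dh^*\min\{1,4/\sqrt N\}$. In particular, $L\le 4C^*/\sqrt N$.
\item[(b)] Under instantaneous drift, for every $\gamma$ and every prescribed $h^*\in(0,1/4]$, there are $c,h,D$ for which every rule has $L\ge2^{-12}C^*\min\{1,1/\sqrt N\}$.
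\end{enumerate}
\end{restatable}

The rule in part~(a) is a form of probation. The platform carries a score that rises after harm and falls otherwise. The regulator imposes no standard until the score passes a limit. At that point a lottery may switch permanently to a memoryless rule with threshold $e^*$. The overreaction is thus held in reserve as a threat.

\subsection{Approaching Socially-Optimal Effort Under a Capped Standard}

We now fix $c,h,D,K$, and ask how severe the threat has to be.

\begin{definition}
\label{def:regular}
The drift is \emph{regular} if $s\mapsto K(s,\cdot)$ is weakly continuous and the probability of decay $g(s)=K(s,[0,s))$ is continuous and positive at $e^*$. We write $g^*=g(e^*)$.
\end{definition}

Instantaneous drift is regular. So is the drift of~\cite{KW}, if its step map and decay probability are extended continuously off the grid and decay is possible at $e^*$.

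Let $p_\gamma(\beta)$ be the root of~\eqref{eq:threshold} for the deterministic backlash $\beta$. The equation also has a unique root at $\gamma=1$. Define
\[
W(b)=\max_{0\le\beta\le b}U\bigl(p_1(\beta)\bigr),\qquad b^\dagger=\min\{b:W(b)\ge x^*\}.
\]
We will see that $W(b)$ is the largest average cost that cap $b$ can impose on a patient platform. Let $\ell(x)=C(c^{-1}(x))-C^*$ be the loss in a period in which the platform spends $x$. Let $L_\gamma(b)$ be the infimum of the loss over all rules with cap $b$.

\begin{restatable}{thm}{patientthm}
\label{thm:patient}
Suppose that the drift is regular.
\begin{enumerate}
\item[(a)] For every cap $b$ and every $\gamma$, we have $L_\gamma(b)\ge\ell(\min\{W(b),x^*\})$, and $L_\gamma(b)$ converges to this bound as $\gamma\to1$. Hence the loss vanishes in the limit if and only if $b\ge b^\dagger$.
\item[(b)] If a deterministic backlash $e_h$ gives threshold $e^*$ at some discount factor, then $e^*<b^\dagger<e_h$ and $W(e_h)>x^*$.
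\item[(c)] If $W(b)>x^*$, and in particular if $b\ge e_h$, then
\[
\lim_{\gamma\to1}\frac{L_\gamma(b)}{1-\gamma}=\Lambda:=
\frac{C''(e^*)}{2}\cdot\frac{h^*(1-h^*)}{h'(e^*)^2}\cdot\frac{g^*(1-h^*)}{h^*+g^*(1-h^*)}.
\]
\item[(d)] The loss of memoryless rules is bounded away from zero as $\gamma\to1$.
\end{enumerate}
\end{restatable}

Parts~(a) and~(b) sharpen Propositions~3 and~4 of~\cite{KW}. Overreaction remains necessary for \emph{every} rule, even if we ask only for approximate efficiency. But the regulator needs only to be able to impose the average cost $c(e^*)$, whereas a threshold at $e^*$ imposes $c(e^*)+Dh^*$.

The three factors of $\Lambda$ are the curvature of social cost, the inverse of the Fisher information about effort in one observation of harm, and the share of periods in which the standard has decayed since the last event. Only in those periods must incentives be provided.

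The rules that approach $\Lambda$ induce a threshold strategy whose threshold moves slowly with the platform's record. After harm they set the standard equal to the current threshold. They resort to a severe backlash only if the threshold leaves a fixed window around $e^*$, which has discounted probability $\exp(-\Omega((1-\gamma)^{-1/2}))$.

\section{Conclusions}
\label{sec:conclusion}

Threshold behavior does not depend on how the standard decays. It follows from the facts that the standard never rises without harm and that each backlash erases the past. Erasing the past is also what makes the scheme expensive, since every event must then be punished in full. When harm is rare, no rule improves on the guarantee $\rho$. When the platform expects many events within its horizon, the regulator can keep a record and come close to the first best.

\subsection{Future Work}

\paragraph{Unknown costs.} Our rules use the cost function $c$. They do not overcome the obstacle in Proposition~5 of~\cite{KW}, which concerns a regulator who does not know it.

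\paragraph{Commitment.} The rules with memory rely on lotteries and on permanent changes of regime. A regulator would later wish to revoke a severe regime, and the cost of ruling out such threats remains to be determined.

\paragraph{Constants and rates.} We have not optimized the constants in Theorem~\ref{thm:memory}. Nor have we determined the rate of convergence in Theorem~\ref{thm:patient} when $W(b)\le x^*$.

\section{Ethical Considerations}
\label{sec:ethics}

Excess effort in this model means removing more speech than is socially warranted. We measure its cost only through $c$, which may understate the loss to users. Our results describe how to limit reliance on overreaction. They do not say which content should be restricted, and they are not a recommendation to assign speech rules by lottery.

\appendix
\section{Appendix}

We restate each result and then prove it. Throughout, $x_t=c(e_t)$, and $\E_t$ denotes expectation given the history at the time $e_t$ is chosen.

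Some elementary facts will be used repeatedly. We have $m'=(c'h''-c''h')/(h')^2>0$. Also $c(e)-c(0)=\int_0^e m|h'|\le m(e)$, so $m$ is unbounded. The derivative of $c+ph$ is $|h'|(m-p)$, so $s\vee a(p)$ is the unique minimizer defining $U_s(p)$. By the envelope theorem, $U_s'(p)=h(s\vee a(p))$. Finally, at $x=c(e)$,
\begin{equation}
\label{eq:ell}
\ell'(x)=1-\frac{D}{m(e)},\qquad
\ell''(x)=\frac{Dm'(e)}{m(e)^2c'(e)}>0,\qquad
\ell''(x^*)=\frac{C''(e^*)}{D^2h'(e^*)^2}.
\end{equation}

\pricelemma*
\begin{proof}
On bounded measurable functions $v$ of the public history, the Bellman operator is
\[
(\mathcal Tv)_t=\min_{e\ge s_t}\bigl\{\delta c(e)+\gamma h(e)v_t^1+\gamma(1-h(e))v_t^0\bigr\}
=\delta U_{s_t}\bigl((v_t^1-v_t^0)/r\bigr)+\gamma v_t^0.
\]
It is a monotone $\gamma$-contraction, so it has a unique bounded fixed point. Iterating the fixed-point equation shows that every strategy costs at least this fixed point, with equality exactly when it almost surely chooses the minimizer. Thus the fixed point is $w$, and
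\begin{equation}
\label{eq:bellman}
w_t=\delta U_{s_t}(p_t)+\gamma w_t^0.
\end{equation}
Together with the definition of $p_t$, this is equivalent to~\eqref{eq:promise}. The converse follows from uniqueness of the fixed point.
\end{proof}

Under cap $b$, constant effort $b$ is feasible, so $c(0)\le w_t\le c(b)$. Hence prices and efforts are bounded under each rule. Note also that $w_0=\av{x_t}$, and that $p_t=m(e_t)$ whenever $e_t>s_t$.

For a continuously differentiable convex function $f$, put $B_f(x,w)=f(x)-f(w)-f'(w)(x-w)\ge0$. Since $w_t=\delta x_t+\gamma\E_tw_{t+1}$,
\begin{equation}
\label{eq:step}
\delta f(x_t)+\gamma\E_tf(w_{t+1})-f(w_t)=\delta\bigl[B_f(x_t,w_t)+r^{-1}\E_tB_f(w_{t+1},w_t)\bigr].
\end{equation}
Multiply by $\gamma^t$, sum, and apply Jensen's inequality given $H_t$. This gives
\begin{equation}
\label{eq:sum}
\av{f(x_t)}\ge f(w_0)+\av{B_f(x_t,w_t)}
+r^{-1}\av{h(e_t)B_f(w_t^1,w_t)+(1-h(e_t))B_f(w_t^0,w_t)}.
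\end{equation}

\thresholdthm*
\begin{proof}
For $p\ge0$ let $R_s(p)=U_s(p)-U(p)$. It is nonnegative and vanishes for $s\le a(p)$. It is nonincreasing in $p$, because its derivative is $h(s\vee a(p))-h(a(p))\le0$. In particular, $R_s(p)\le R_s(0)\le c(s)$. For $\gamma\in(0,1]$ define
\[
y_{\gamma,p}(s)=\E\Bigl[\sum_{t\ge0}\gamma^t\prod_{u<t}(1-h(\sigma_u))\,R_{\sigma_t}(p)\Bigm|\sigma_0=s\Bigr].
\]
For $s\le b$, the $t$-th term is at most $c(b)(1-h(b))^t$. Hence $y_{\gamma,p}\le c(b)/h(b)$ on $[0,b]$. The function is continuous in $(\gamma,p)$, nondecreasing in $\gamma$ and nonincreasing in $p$. If $K$ is weakly continuous, each term is continuous in $s$, and so is the sum.

Equation~\eqref{eq:threshold} reads $p=\gamma\int y_{\gamma,p}\,d\mu$. Its right side is continuous, nonnegative and nonincreasing in $p$, so there is a unique root $\hat p\ge0$. This also holds at $\gamma=1$.

Fix any $p\ge0$. Write $y=y_{\gamma,p}$, $Ky(s)=\int y\,dK(s,\cdot)$ and $\tilde w=U(p)+\delta y$. Then
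\begin{equation}
\label{eq:y}
y(s)=R_s(p)+\gamma(1-h(s))Ky(s).
\end{equation}
Because the drift is downward, $y(s)=Ky(s)=0$ for $s\le a(p)$. We claim that
\begin{equation}
\label{eq:verify}
\min_{e\ge s}\bigl\{\delta c(e)+\gamma h(e)\bigl(U(p)+rp\bigr)+\gamma(1-h(e))K\tilde w(s)\bigr\}=\tilde w(s),
\end{equation}
with unique minimizer $s\vee a(p)$. The expression in braces equals
\[
\gamma U(p)+\gamma\delta Ky(s)+\delta\bigl[c(e)+(p-\gamma Ky(s))h(e)\bigr].
\]
If $s\le a(p)$, then $Ky(s)=0$, so the minimizer is $a(p)$ and the minimum is $U(p)$. If $s>a(p)$, then $a(p-\gamma Ky(s))\le a(p)<s$, so the minimizer is $s$. The minimum is then $U(p)+\delta[R_s(p)+\gamma(1-h(s))Ky(s)]$, which is $\tilde w(s)$ by~\eqref{eq:y}. This proves the claim.

For $p=\hat p$ we have $\int\tilde w\,d\mu=U(\hat p)+r\hat p$, so~\eqref{eq:verify} is the Bellman equation. Thus the threshold policy is uniquely optimal, and
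\begin{equation}
\label{eq:value}
w(s)=U(\hat p)+\delta y_{\gamma,\hat p}(s),\qquad \int w\,d\mu=U(\hat p)+r\hat p.
\end{equation}

Finally, fix a target $p\ge0$. We have $y_{\gamma,p}(0)=0$, while $y_{\gamma,p}(b)\ge R_b(p)\ge c(b)-U(p)\to\infty$ as $b\to e_{\max}$. So some mixture $\mu$ of $0$ and a large $b$ satisfies~\eqref{eq:threshold}. If $K$ is weakly continuous, the intermediate value theorem gives a point mass that does.
\end{proof}

Since $s_0=0$, it follows that the social cost of a memoryless rule is
\begin{equation}
\label{eq:sc}
U(\hat p)+D\bar h,\qquad\text{where }\bar h\le h(\hat e)=U'(\hat p).
\end{equation}

\doubleprop*
\begin{proof}
At a history with no harm so far, $s_t=0$, so $e_t\ge e^*$ forces $p_t\ge D$. Then~\eqref{eq:bellman} gives $w_t\ge\delta C^*+\gamma w_t^0$. Taking the infimum over harm-free histories yields $w_0\ge C^*$. Hence $L=w_0+D\bar h-C^*\ge D\bar h$.

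A memoryless rule with threshold $e^*$ has $\hat p=D$, so~\eqref{eq:sc} gives $L=D\bar h\le Dh^*\le C^*$. Counting only the periods up to the first harm gives $\bar h\ge h^*/(1+N)$. Now take $c(e)=e+e^2$, $h(e)=\eta\exp(-e)$ and $D=1+1/\eta$. Then $m(e)=(1+2e)\exp(e)/\eta$, so $0<e^*\le\eta$. As $\eta\to0$ we have $x^*\to0$, $Dh^*\to1$ and $N\to0$. Thus $L/C^*\to1$.
\end{proof}

\ratiothm*
\begin{proof}
Let $\Psi(p)=U(p)+DU'(p)$ and $M=\inf_{p\ge0}\Psi(p)$.

\paragraph{Part (a).} By Theorem~\ref{thm:threshold} and~\eqref{eq:sc}, for each $p\ge0$ some memoryless rule has social cost at most $\Psi(p)$. Since $U(0)\ge0$,
\[
\int_0^D\exp(p/D)\Psi(p)\,dp=\bigl[D\exp(p/D)U(p)\bigr]_0^D\le D\exp(1)\,C^*.
\]
The weight $\exp(p/D)$ has integral $D(\exp(1)-1)$. So $\Psi(p)\le\rho C^*$ for some $p\in[0,D]$.

\paragraph{Part (b).} Fix any rule and a harm-free history. There $s_t=0$ and $e_t=a(p_t^+)$, where $p_t^+=\max\{p_t,0\}$. Put $\zeta=\gamma(1-h(0))$. Then
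\[
w_t\ge\delta U(p_t^+)+\zeta w_t^0.
\]
For $p_t\ge0$ this follows from~\eqref{eq:bellman}. For $p_t<0$ it follows from $e_t=0$ and $w_t^1\ge0$. Likewise, the continuation harm rate is at least $\delta U'(p_t^+)$ plus $\zeta$ times its expected value after no harm. Let $V$ be the infimum of the continuation social cost over harm-free histories. Adding the two bounds gives $V\ge\delta M+\zeta V$. Hence every rule has social cost at least
\[
\frac{\delta M}{1-\zeta}=\frac{M}{1+h(0)/r}.
\]

Now take $e_{\max}=1$, $D\ge1$, $\eta\in(0,1)$, and
\[
h(e)=\frac{1-e}{D},\qquad c(e)=e+(1-e)\ln(1-e)+\frac{\eta e}{1-e}.
\]
Assumption~\ref{as:prim} holds, with $m=Dc'$ and $c'(e)\ge-\ln(1-e)$. If $e=a(p)>0$, then $\Psi(p)=c(e)+(1-e)c'(e)+(1-e)\ge1$. If $a(p)=0$, then $\Psi(p)\ge Dh(0)=1$. So $M\ge1$. Evaluating $C$ at $e=1-\exp(-1)$ gives $C^*\le1/\rho+2\eta$. Since $h(0)=1/D$, it suffices to take $\eta$ small and $D$ large.

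\paragraph{Part (c).} Under instantaneous drift, $s_t=0$ with probability at least $1-h(0)$. A memoryless rule therefore has $\bar h\ge(1-h(0))U'(\hat p)$. By~\eqref{eq:sc} its social cost is at least $(1-h(0))M$, whatever $\gamma$ is. Use the same instances.
\end{proof}

\memorythm*
\begin{proof}
\textbf{Part (a).} Proposition~\ref{prop:double} gives a rule with $L\le Dh^*$, which suffices if $N\le16$. Suppose that $N>16$. Put $k=N^{-1/2}<1/4$ and $\lambda=kh^*$, so that $r=k\lambda$. Let
\[
v^\circ=x^*+\lambda D,\qquad \bar v=x^*+2\lambda D.
\]
For $c(0)<v\le v^\circ$, let $P(v)\in(0,D]$ be the solution $p$ of $c(a(p))+\lambda p=v$. For $v\ge v^\circ$, let $P(v)=D$. The function $P$ is nondecreasing and $(1/\lambda)$-Lipschitz.

\paragraph{The rule.} During probation the standard is zero and there is a score $v\in(c(0),\bar v]$, initially $v^\circ$. Put $p=P(v)$ and $e=a(p)$, and update the score to
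\[
v'=v+r(v-c(e))+rp\bigl(H-h(e)\bigr).
\]
We have $\lambda p\le v-c(e)\le2\lambda p$ and $2\lambda\le h^*\le h(e)$. So $|v'-v|\le rp$, and $v'\le v$ if $H=0$. Also $v'>c(0)$, because $v-c(0)\ge\lambda p>rp$.

If $v'\le\bar v$, probation continues with score $v'$. Otherwise harm has just occurred, and $v'\le\bar v+rD\le C^*+rD$. The rule then holds a lottery with mean value $v'$. One outcome continues probation with score $\bar v$. The other switches permanently to a memoryless rule with $\hat p=D$, starting with its backlash; by~\eqref{eq:value} this has expected value $C^*+rD$. By Lemma~\ref{lem:price}, the score is the platform's value and $e$ is its best response.

\paragraph{The harm rate.} Define a continuously differentiable function $G$ on $(c(0),\infty)$ as follows. It equals $h^*$ on $[\bar v,\infty)$. Its derivative is $-1/P(v)$ for $v\le v^\circ$, and rises linearly from $-1/D$ to $0$ on $[v^\circ,\bar v]$. Then $G'\le0$, the derivative $G'$ is locally Lipschitz, and $0\le G''\le1/(\lambda P^2)$ almost everywhere. Since $dc(a(p))=-p\,dh(a(p))$, for $v\le v^\circ$ and $p=P(v)$ we have
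\[
G(v)=h(a(p))+\lambda/2+\lambda\ln(D/p).
\]
Thus $G(v)\ge h(a(P(v)))$ for all $v$.

Between $v$ and $v'$ we have $P\ge(1-k)p$. Moreover, $\E(v'-v)\ge0$ and
\[
\E(v'-v)^2\le r^2p^2\bigl(4\lambda^2+h(e)(1-h(e))\bigr)\le r^2p^2h(e).
\]
Taylor's theorem gives
\[
\E G(v')-G(v)\le\frac{r^2h(e)}{2\lambda(1-k)^2}=r\alpha h(e),\qquad \alpha=\frac{k}{2(1-k)^2}\le\frac{8k}{9}\le\frac29.
\]
Let $G_t$ be $G$ of the score during probation, and $h^*$ afterwards. Lotteries do not change this quantity, and $G_t\ge h(e_t)$ always. It grows at most linearly in $t$, because the price falls by at most a factor $1-k$ per period. Summation by parts gives
\[
\bar h\le\av{G_t}=G_0+r^{-1}\av{G_{t+1}-G_t}\le h^*+\lambda/2+\alpha\bar h.
\]
Since $w_0=v^\circ$,
\[
L=D(\lambda+\bar h-h^*)\le Dh^*\Bigl(k+\frac{k/2+\alpha}{1-\alpha}\Bigr)\le\frac{39}{14}\,kDh^*<4kDh^*.
\]

\paragraph{Part (b).} Put $k=\min\{1,N^{-1/2}\}$ and $\eta=k/2048$. Take $e_{\max}=2$, $h(e)=h^*(2-e)$ and $D=1/h^*$. Choose $c$ as in Assumption~\ref{as:prim} with
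\[
c(0)=0,\quad c'(0)=\tfrac12,\quad c'(1-\eta)=\tfrac23,\quad c'(1)=1,\quad c'(1+\eta)=2.
\]
Then $m=Dc'$, $e^*=1$ and $C^*\le2$. By~\eqref{eq:ell}, $|\ell'|\ge1/2$ whenever $|e-1|\ge\eta$. Hence $\ell(x)\ge|x-x^*|/2-\eta$ for all $x$.

Let $f(x)=\phi(x-x^*)$, where $\phi(z)=z^2/(8k)$ for $|z|\le k$ and $\phi(z)=|z|/4-k/8$ otherwise. Then $|\phi'|\le1/4$ and $z\phi'(z)-\phi(z)=\min\{z^2,k^2\}/(8k)$. Fix any rule, and put $z_t=x_t-x^*$ and $\xi_t=w_t-x^*$. We have
\[
\ell(x_t)-f(x_t)+B_f(x_t,w_t)=\ell(x_t)-\phi'(\xi_t)z_t+\xi_t\phi'(\xi_t)-\phi(\xi_t).
\]
Combining this with~\eqref{eq:sum} gives
\begin{equation}
\label{eq:three}
L+\eta\ge\av{\frac{|z_t|}{4}+\frac{\min\{\xi_t^2,k^2\}}{8k}+\frac{h(e_t)}{r}B_f(w_t^1,w_t)}.
\end{equation}

We claim that the sum in brackets is at least $k/512$ whenever $s_t=0$. This is immediate if $|z_t|\ge k/8$ or $|\xi_t|\ge k/8$. Otherwise $|e_t-1|\le1/4$, so $p_t=m(e_t)\ge D/2$ and $3h^*/4\le h(e_t)\le5/16$. By~\eqref{eq:promise} and $N=h^*/r$,
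\[
w_t^1-w_t\ge r\Bigl(-\frac14+\frac{11}{32h^*}\Bigr)\ge\frac1{4N}\ge\frac{k^2}{4}.
\]
The ratio $B_f(w_t+d,w_t)/d$ is nondecreasing in $d>0$, and it equals $k/32$ at $d=k^2/4$. So $B_f(w_t^1,w_t)\ge k/(128N)$, and the last term in~\eqref{eq:three} is at least $3k/512$. This proves the claim.

Under instantaneous drift, $\Pr[s_t=0]\ge1-h(0)\ge1/2$. Therefore $L\ge k/1024-\eta=k/2048\ge2^{-12}kC^*$.
\end{proof}

\patientthm*
\begin{proof}
The function $p-\gamma y_{\gamma,p}(\beta)$ increases in $p$ with slope at least one. By the properties of $y$ shown in the proof of Theorem~\ref{thm:threshold}, its root $p_\gamma(\beta)$ is continuous in $\beta$ and increases to $p_1(\beta)$ as $\gamma\to1$. Thus $W$ is continuous and nondecreasing. It is unbounded, since $y_{1,p}(b)\to\infty$ for each $p$. So $b^\dagger$ is well defined.

Also $W(b)\le c(b)$, because for $\beta\le b$ and $\gamma<1$ the number $U(p_\gamma(\beta))$ is the value of a rule with cap $b$. Finally, $a(p_\gamma(\beta))\le\beta$, since otherwise the right side of~\eqref{eq:threshold} would vanish and force $p_\gamma(\beta)=0$.

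\paragraph{Step 1: The lower bound in (a).}
Let $p=\max_{\beta\le b}p_1(\beta)$. For every $\beta\le b$,
\[
\gamma y_{\gamma,p}(\beta)\le y_{1,p_1(\beta)}(\beta)=p_1(\beta)\le p.
\]
So $\tilde w=U(p)+\delta y_{\gamma,p}$ is at most $U(p)+rp$ on $[0,b]$. By~\eqref{eq:verify}, $\mathcal T\tilde w\le\tilde w$ under every rule with cap $b$. Monotonicity of $\mathcal T$ gives $w_0\le\tilde w(0)=W(b)$. The function $\ell$ is convex with its minimum at $x^*$, so
\[
L=\av{\ell(x_t)}\ge\ell(w_0)\ge\ell(\min\{W(b),x^*\}).
\]

\paragraph{Step 2: Part (b).}
We have $p_1(e_h)\ge D$, so $W(e_h)\ge C^*>x^*$. By continuity, $b^\dagger<e_h$.

Let $p^\dagger\in(0,D)$ solve $U(p^\dagger)=x^*$, and put $Q=y_{1,p^\dagger}-p^\dagger$. Then $U(p_1(\beta))<x^*$ if and only if $Q(\beta)<0$. For $s\le a(p^\dagger)$ we have $Q(s)=-p^\dagger$. For $s>a(p^\dagger)$, equation~\eqref{eq:y} gives
\[
Q(s)=c(s)-x^*+(1-h(s))KQ(s).
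\]
Taking suprema over $[0,e^*]$ gives $\sup Q^+\le(1-h^*)\sup Q^+$, so $Q\le0$ there. It follows that $Q<0$ on $[0,e^*)$. Since $g^*>0$ and $h^*<1$, also $Q(e^*)=(1-h^*)KQ(e^*)<0$. Thus $W(e^*)<x^*$, that is, $b^\dagger>e^*$.

\paragraph{Step 3: A rule with a moving threshold.}
Fix $x^\circ\in(c(0),W(b))$ and $\epsilon>0$ such that $J=[x^\circ-2\epsilon,x^\circ+2\epsilon]$ lies in $(c(0),W(b))$. Implicit constants may depend on these choices, but not on $\gamma$.

Choose $\beta\le b$ with $U(p_1(\beta))=W(b)$. By~\eqref{eq:value}, for $\gamma$ near one, the memoryless rule with backlash $\beta$ has value above $J$ at every standard in $[0,b]$. The memoryless rule with backlash $0$ has value at most $c(0)+\delta c(b)/h(b)$, which is below $J$. So a lottery between these two rules can deliver any value in $J$ from any current standard.

Start with the score $v_0=x^\circ$, and let $T$ be the first time that $|v_t-x^\circ|>\epsilon$. For $t<T$ put
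\begin{gather*}
e_t=s_t\vee c^{-1}(v_t),\qquad p_t=m(e_t)\one\{e_t>s_t\},\qquad u_t=c(e_t)-v_t\ge0,\\
v_{t+1}=v_t-ru_t+rp_t\bigl(H_t-h(e_t)\bigr).
\end{gather*}
After harm, set $s_{t+1}=c^{-1}(v_{t+1})$. At time $T$, hold the lottery that delivers $v_T$.

For $t<T$ we have $c(s_t)\le\max_{j\le t}v_j$, so $c(e_t)\in J$. The score therefore moves by $O(r)$ per period and stays in $J$ through time $T$. The rule has cap $b$ because $W(b)\le c(b)$. By Lemma~\ref{lem:price}, $e_t$ is the best response for $t<T$. Effort is at most $b$ in every period, including those after $T$.

\paragraph{Step 4: The loss of this rule.}
Let $A_t$ be the number of consecutive harm-free periods just before $t$. Then $\Pr[A_t\ge j]\le(1-h(b))^j$. For $t<T$ we have $c(s_t)\le v_{t-A_t}$, so $u_t=O(rA_t)$. In particular, $\av{u_t^2\one\{t<T\}}=O(r^2)$.

Up to time $T$ we can write $v_t=x^\circ+Z_t-r\sum_{j<t}u_j$, where $Z$ is a martingale with increments $O(r)$. Let $t_0=\lceil r^{-3/2}\rceil$. By the maximal Azuma--Hoeffding inequality, $|Z|$ exceeds $\epsilon/2$ by time $\min\{t_0,T\}$ with probability $\exp(-\Omega(r^{-1/2}))$. The term $r\sum_ju_j$ exceeds $\epsilon/2$ by that time only if $A_j=\Omega(r^{-1/2})$ for some $j<t_0$. By a union bound, this also has probability $\exp(-\Omega(r^{-1/2}))$. Therefore
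\[
\E\gamma^T\le\gamma^{t_0}+\Pr[T\le t_0]=\exp(-\Omega(r^{-1/2})).
\]

Identity~\eqref{eq:step} holds with $v$ in place of $w$ for $t<T$. Apply it with $f=\ell$ and sum over $t<T$. Use $\ell(v_T)\ge0$, Taylor's theorem, and
\[
\E_t(v_{t+1}-v_t)^2=r^2u_t^2+r^2p_t^2h(e_t)(1-h(e_t)).
\]
The periods from $T$ on contribute $O(\E\gamma^T)$ to the loss. We obtain
\begin{equation}
\label{eq:upper}
L\le\ell(x^\circ)+\frac r2\Bigl(\max_J\ell''\Bigr)\Bigl(\max_{c^{-1}(J)}m^2h(1-h)\Bigr)n+O(r^2),
\end{equation}
where $n=\av{\one\{t<T,\ e_t>s_t\}}\le1$.

Let $\gamma\to1$, and then let $x^\circ$ increase to $\min\{W(b),x^*\}$. With Step~1 this proves (a) when $W(b)>c(0)$. If $W(b)=c(0)$, the rule that never imposes a standard attains the bound.

\paragraph{Step 5: The upper bound in (c).}
Take $x^\circ=x^*$. Let $h_-$ be the infimum of $h$, and $g_+$ the supremum of $g$, on $c^{-1}(J)$. Put $n_t=\Pr[t<T,\ e_t>s_t]$.

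Before time $T$, the standard binds in the period after harm. If it binds at $t$, then $v_{t+1}\le v_t\le c(s_t)$, so it still binds at $t+1$ unless it decays. Hence
\[
n_{t+1}\le(1-h_-)\bigl(n_t+g_+(1-n_t)\bigr),
\qquad\text{and so}\qquad
n\le\frac{\delta+(1-h_-)g_+}{1-(1-h_-)(1-g_+)}.
\]
As $\gamma\to1$ and then $\epsilon\to0$, this bound tends to
\[
\theta=\frac{g^*(1-h^*)}{h^*+g^*(1-h^*)}.
\]
By~\eqref{eq:ell}, $\Lambda=\frac12\ell''(x^*)D^2h^*(1-h^*)\theta$. Since $m(e^*)=D$ and $r/\delta\to1$, inequality~\eqref{eq:upper} gives $\limsup L_\gamma(b)/\delta\le\Lambda$.

\paragraph{Step 6: The standard is often slack.}
Consider any sequence of rules with $\gamma\to1$ and $L\to0$. Because $C$ is strictly convex, the effort converges to $e^*$ in probability under the weighting $\av{\cdot}$. In particular, $\av{|h(e_t)-h^*|}\to0$.

Fix $\epsilon\in(0,e^*)$ small, and put
\[
I=[e^*-\epsilon,e^*+\epsilon],\qquad \kappa_\epsilon=\sup_{s\in I}K(s,I),\qquad q=\av{\one\{s_t\in I\}}.
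\]
Since the drift is downward,
\[
\E_t\one\{s_{t+1}\in I\}\le h(e_t)+(1-h(e_t))\kappa_\epsilon\one\{s_t\in I\}+\one\{s_t>e^*+\epsilon\}.
\]
The last event implies $e_t\notin I$, so it has weight $o(1)$. As $s_0\notin I$, averaging gives $q\le h^*+(1-h^*)\kappa_\epsilon q+o(1)$. If $e_t\in I$ and $s_t\notin I$, then $e_t>s_t$. Therefore
\begin{equation}
\label{eq:slack}
\liminf\av{\one\{e_t\in I,\ e_t>s_t\}}\ge\theta_\epsilon:=1-\frac{h^*}{1-(1-h^*)\kappa_\epsilon}.
\end{equation}
By weak continuity, $\limsup_{\epsilon\to0}\kappa_\epsilon\le K(e^*,[e^*-\eta,e^*])$ for every $\eta>0$. Letting $\eta\to0$ bounds this limit by $1-g^*$. Thus $\liminf_{\epsilon\to0}\theta_\epsilon\ge\theta>0$.

\paragraph{Step 7: The lower bound in (c).}
Take rules with cap $b$ and $L\le L_\gamma(b)+r^2$, so that $L\to0$. Inequality~\eqref{eq:sum} with $f=\ell$ gives $\av{B_\ell(x_t,w_t)}\le L\to0$. Now $w_t\in[c(0),c(b)]$, and $\ell$ is strictly convex. So the periods with $e_t\in I$ and $|w_t-x_t|>\epsilon$ have weight $o(1)$. By~\eqref{eq:slack}, the periods with
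\[
e_t\in I,\qquad e_t>s_t,\qquad |w_t-x_t|\le\epsilon
\]
have weight at least $\theta_\epsilon-o(1)$.

In such a period, $w_t^1-w_t^0=rm(e_t)$, and $w_t^i-w_t=O(r)$ by~\eqref{eq:promise}. For small $r$, the points $w_t,w_t^0,w_t^1$ all lie in the $2\epsilon$-neighborhood $J'$ of $c(I)$. A second moment about any point is at least the variance, so
\[
h(e_t)B_\ell(w_t^1,w_t)+(1-h(e_t))B_\ell(w_t^0,w_t)\ge\frac{r^2}{2}\Bigl(\min_{J'}\ell''\Bigr)\Bigl(\min_Im^2h(1-h)\Bigr).
\]
Substitute this into~\eqref{eq:sum}, divide by $r$, and let $\gamma\to1$ and then $\epsilon\to0$. This gives $\liminf L_\gamma(b)/\delta\ge\Lambda$, which completes (c).

\paragraph{Step 8: Part (d).}
Suppose that a sequence of memoryless rules has $L\to0$ as $\gamma\to1$. Under such a rule, $e_t>s_t$ implies $e_t=\hat e$. So~\eqref{eq:slack} forces $\hat e\in I$ eventually, for every small $\epsilon$. Hence $\hat p\to D$, and by Step~6 also $\bar h\to h^*$. Then~\eqref{eq:sc} gives $L\to Dh^*>0$, a contradiction.
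\end{proof}

\end{document}
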